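# A Short Convergence Proof for Distributed Policy Evaluation with Local Updates over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the finite-time bound of Crespo and Enyioha for average-reward policy evaluation by agents who alternate local temporal-difference (TD) updates with consensus over a time-varying network. We give a short, self-contained proof that includes the network and Markov-noise estimates which the original imports. The Markov noise is handled by writing the whole drift, together with the desired decay, as one quadratic form and evaluating it one mixing time earlier. The resulting bound has the same rates and smaller prefactors. A three-state example shows that a restriction on the step size, required by the imported estimate but missing from the printed theorem, cannot be omitted.

**Index Terms:** MARL, policy evaluation, TD learning, time-varying networks, Markov noise

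## I. Introduction

We consider policy evaluation in cooperative multi-agent reinforcement learning (MARL). Agents observe a common state, receive private rewards, and seek the value function of their mean reward. Each agent takes $K$ TD steps alone and then averages its weights with those of its current neighbors. Crespo and Enyioha [1, Theorem 1] bound the mean-square error after $L$ such rounds, when the network is connected only over windows of $B$ rounds.

Our contribution is a simpler proof of this bound. It has two short parts, one for the disagreement between agents and one for their average. Neither invokes a consensus theorem or a stochastic approximation theorem. The printed statement omits hypotheses on which its proof relies, and it is false without them. We restore them in weakened form, and Remark 1 records the differences.

Section II reviews earlier proofs, and Section III sets up the problem. Section IV states the theorem and reduces it to the two estimates proved in the Appendix. Section V shows why the restored hypotheses are needed.

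## II. Related Work

Tsitsiklis and Van Roy [5] proved asymptotic convergence of average-reward TD learning, and the stability of the mean dynamics used below goes back to them. Srikant and Ying [3] obtained finite-time bounds under Markov sampling without projection. We take from them the quadratic Lyapunov function and the idea of conditioning one mixing time in the past. Their drift estimate rests on three preparatory lemmas, which compare iterates in both time directions, bound the second-order term, and bound the cross terms.

Mitra [6] gave a simpler analysis of discounted TD learning. It splits the Markov error into four terms, proves by induction that the iterates are bounded in mean square, and substitutes that bound back into the recursion. It uses negative drift in the Euclidean norm, and its residual error depends on the initial error. Another route uses the Poisson equation of the chain [7]. A recent survey of Lyapunov methods is [8], and [9] gives an elementary inductive argument for martingale noise.

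Closest to this paper are Hairi, Zhang and Liu [2], who treat a fixed network, and its extension [1]. The proof in [1] derives a closed formula for the disagreement by induction. It bounds that formula using [2] and the entrywise estimates of Nedić and Ozdaglar [4], and it takes the bound on the average from [2], [3]. We keep their division into disagreement and average. For the network we combine the classical positivity argument, also used in [4], with Doeblin's decomposition (see [10, proof of Theorem 4.9]). Appending a constant coordinate to an affine recursion is likewise a standard device. The main simplification is the arrangement of the drift estimate, explained in Remark 2.

## III. MARL Policy Evaluation Problem

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A bar over $w$, $\mu$ or $r$ denotes the average over agents.

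### A. Multi-Agent Reinforcement Learning Setting

There are $N\ge2$ agents, who follow a fixed joint policy $\pi$ and observe a state $s_t$ in a finite set. Given the past, the joint law of the action $a_t$, the rewards $r^i_{t+1}$ and the next state depends only on $s_t$. Thus $X_t=(s_t,a_t,(r^i_{t+1})_i,s_{t+1})$ is a time-homogeneous Markov chain.

Let $\mathcal F_t$ be the history $X_0,\dots,X_t$, and let $\mathbb E_d$ denote expectation in stationarity. The average reward is $J_\pi=\mathbb E_d[\bar r_{t+1}]$. In round $l$ the agents communicate over an undirected graph $\mathcal G_l$ with weight matrix $W(l)$.

### B. Problem

The value of a state $s$ is approximated by $\phi(s)^\top w$, with $w\in\mathbb R^n$. Write $\phi_t=\phi(s_t)$.

**Algorithm 1** ([1], [2]). Start from deterministic values $w^i_0,\mu^i_0$. In round $l=0,\dots,L-1$, each agent performs the local steps
$$
\begin{aligned}
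w^i_{t+1}&=w^i_t+\beta\phi_t\big(r^i_{t+1}-\mu^i_t+(\phi_{t+1}-\phi_t)^\top w^i_t\big),\\
\mu^i_{t+1}&=(1-\beta)\mu^i_t+\beta r^i_{t+1}
\end{aligned}\tag{1}
$$
for $t=lK,\dots,lK+K-1$. All agents then perform the consensus step
$$
w^i_{(l+1)K}\leftarrow\sum_jW_{ij}(l)\,w^j_{(l+1)K}.\tag{2}
$$
The output is $w^i_{KL}$, denoted $w^i_{L,0}$ in [1].

#### 1) Definitions and Assumptions

**Definition 1.** Let $\Psi=\mathbb E_d[\phi_t(\phi_{t+1}-\phi_t)^\top]$ and $w^\star=-\Psi^{-1}\mathbb E_d[\phi_t(\bar r_{t+1}-J_\pi)]$. Put
$$
A_t=\begin{bmatrix}-1&0\\-\phi_t&\phi_t(\phi_{t+1}-\phi_t)^\top\end{bmatrix},\qquad
b_t=\bar r_{t+1}\begin{bmatrix}1\\\phi_t\end{bmatrix}+A_t\begin{bmatrix}J_\pi\\w^\star\end{bmatrix},
$$
so that $\mathbb E_d[b_t]=0$. Let $\bar A=\mathbb E_d[A_t]$, and let $b_{\max}$ be a uniform bound on $\|b_t\|$.

**Definition 2.** The mixing time $\tau=\tau(\beta)$ is the least positive integer such that, for all $x$ and all $t\ge\tau$,
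$$
\|\mathbb E[A_t\mid X_0=x]-\bar A\|\le\beta,\qquad\|\mathbb E[b_t\mid X_0=x]\|\le\beta.\tag{3}
$$

**Assumption 1.** The union of any $B$ consecutive graphs $\mathcal G_l$ is connected.

**Assumption 2.** The chain $(s_t)$ is irreducible and aperiodic.

**Assumption 3.** All rewards satisfy $|r^i_t|\le r_{\max}$.

**Assumption 4.** Each $W(l)$ is doubly stochastic. Its entries are at least $\eta>0$ on the diagonal and on the edges of $\mathcal G_l$, and are zero elsewhere.

**Assumption 5.** All features satisfy $\|\phi(s)\|\le1$. The matrix $\Phi$ with rows $\phi(s)^\top$ has full column rank, and $\mathbf 1$ is not in its range.

**Assumption 6.** $\sum_i(\mu^i_0-\bar\mu_0)^2\le Nr_{\max}^2$.

Assumptions 1–5 are those of [1], with the feature condition stated as in [2]. Assumption 6 holds for any common initial value $\mu_0$. It also holds whenever all $|\mu_0^i|\le r_{\max}$.

Assumption 2 makes $\tau$ finite. To see that $w^\star$ is well defined, take $u\ne0$. The function $f=\Phi u$ is not constant, so stationarity and irreducibility give
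$$
u^\top\Psi u=-\tfrac12\,\mathbb E_d\big[(f(s_{t+1})-f(s_t))^2\big]<0.
$$
Hence the eigenvalues of $\Psi$, and those of the block triangular matrix $\bar A$, have negative real parts. The matrix $U=\int_0^\infty e^{\bar A^\top t}e^{\bar At}\,dt$ is therefore positive definite and satisfies
$$
\bar A^\top U+U\bar A=-I.\tag{4}
$$
Let $\lambda$ and $\lambda_{\min}$ be its largest and smallest eigenvalues. Testing (4) on an eigenvector of $\bar A$ for the eigenvalue $-1$ shows that $\lambda\ge\frac12$.

The constants that [1] takes from [2] and [3, Theorem 7] are
$$
c_1=\frac{0.9}{\lambda},\qquad c_2=\frac{2.25\,\lambda}{\lambda_{\min}},\qquad c_3=\frac{2\lambda^2\big(b_{\max}^2+55(1+b_{\max})^3\big)}{0.9\,\lambda_{\min}}.\tag{5}
$$

## IV. Main Result and Convergence Analysis

Let $Q_t$ be the $n\times N$ matrix with columns $w^i_t-\bar w_t$. Set
$$
B_0=(N-1)B,\qquad\sigma=(1-\eta^{B_0})^{1/B_0},\qquad\rho=(1+4\beta K)\sigma,
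$$
$$
\kappa_1=2N\,\frac{1+\eta^{-B_0}}{1-\eta^{B_0}},\qquad\kappa_2=8N^{3/2}r_{\max}\,\frac{1+\eta^{-B_0}}{1-\eta^{B_0}}.
$$

**Theorem 1.** *Let Assumptions 1–6 hold, and suppose that*
$$
0<\beta K<\min\Big\{\frac12,\frac{1-\sigma}{4\sigma}\Big\},\tag{6}
$$
$$
900\,\lambda\beta\tau\le1.\tag{7}
$$
*Then $0<\rho<1$, and for every $L\ge0$,*
$$
\begin{aligned}
\mathbb E\sum_{i=1}^N\|w^i_{KL}-w^\star\|^2\le{}&2\Big(\frac{\kappa_1\rho^L}{\sigma}\|Q_0\|+\frac{\kappa_2\beta K}{1-\rho}\Big)^2+2Nc_3\beta\tau\\
&+2Nc_2(1-c_1\beta)^{KL-\tau}\Big(\sqrt{\|\bar w_0-w^\star\|^2+(\bar\mu_0-J_\pi)^2}+\frac{r_{\max}}3\Big)^2.
\end{aligned}\tag{8}
$$

**Remark 1.** This is Theorem 1 of [1], with the following points repaired or made explicit.

- *Step size.* The result of [3] on which [1] relies requires $KL\ge\tau$ and $62\lambda(1+b_{\max})\beta\tau+\lambda\beta\le0.05$. Neither condition is printed in [1]. We drop the first, and (7) is weaker than the second.
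- *Initialization.* The values $\mu_0^i$ are left unspecified in [1]. Section V shows that their spread must be bounded.
- *Signs.* The term $(\mu_0+J_\pi)^2$ in [1] is a misprint for the difference that appears in [2, Lemma 2]. Since $|J_\pi|\le r_{\max}$, our proof also gives the printed form with $36c_2$ in place of $c_2$. We have also corrected a sign in $b_t$, so that it has mean zero.
- *Noise bound.* In quoting (5) from [3], the appendix of [2] writes $r_{\max}$ for $b_{\max}$. Theorem 1 gives that value of $c_3$ whenever $r_{\max}$ also bounds $\|b_t\|$, as the quotation requires. This is not automatic, because $b_t$ involves $w^\star$, so in general we claim only the constant of [3].

### A. Proof of Theorem 1

Condition (6) gives $0<\rho<1$. The columns of $Q_{KL}$ sum to zero, so
$$
\sum_i\|w^i_{KL}-w^\star\|^2=\|Q_{KL}\|_F^2+N\|\bar w_{KL}-w^\star\|^2.
$$
Apply Lemma 1 below to the first term and Theorem 2 to the expectation of the second. This gives (8), because
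$$
2\|Q_0\|_F\le2\sqrt N\,\|Q_0\|\le\frac{\kappa_1}{\sigma}\|Q_0\|,\qquad4\sqrt N\,r_{\max}\le\kappa_2,\qquad\frac{100\lambda^2(1+b_{\max})^2}{\lambda_{\min}}\le c_3.\qquad\blacksquare
$$

### B. Consensus error

**Lemma 1.** *Under Assumptions 1–6 and condition (6), on every sample path,*
$$
\|Q_{KL}\|_F\le2\rho^L\|Q_0\|_F+\frac{4\sqrt N\,r_{\max}\,\beta K}{1-\rho}.
$$

### C. Error of the average

Let $\theta_t=(\bar\mu_t-J_\pi,\ \bar w_t-w^\star)\in\mathbb R^{n+1}$.

**Theorem 2.** *Under Assumptions 2–5 and condition (7), for every $t\ge0$,*
$$
\mathbb E\|\theta_t\|^2\le c_2(1-c_1\beta)^{t-\tau}\|\theta_0\|^2+\frac{100\lambda^2(1+b_{\max})^2}{\lambda_{\min}}\,\beta\tau.
$$

**Remark 2.** Conditioning on the past produces errors involving $\theta_{t-\tau}$, while the proofs in [3] and [6] keep the negative drift at time $t$. To reconcile the two times, [3] uses reverse comparison inequalities and [6] uses a boundedness induction. We move the drift and the desired decay to time $t-\tau$ along with the noise. Everything is then expressed in one vector, and the drift absorbs the errors directly. The constant coordinate lets the same estimate cover additive and multiplicative noise.

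## V. Validation of the Hypotheses

The two examples in this section are not used in the proof.

*Condition (7) cannot be omitted.* Fix any network and any $\beta,K$ satisfying (6). Take three states on a directed cycle. At each step the chain stays or advances, each with probability $\frac12$. Let all rewards and all $\mu^i_0$ be zero, and set
$$
\phi(1)=(1,0)^\top,\qquad\phi(2)=(0,1)^\top,\qquad\phi(3)=(\alpha,\alpha)^\top,\qquad\alpha=\tfrac12+\tfrac{\beta}{16}.
$$
Assumptions 1–6 hold, and $w^\star=0$.

Agents who start with equal weights keep equal weights, and these change only when the chain advances. A full tour from state 1 multiplies them by $C=C_3C_2C_1$, where
$$
C_1=\begin{bmatrix}1-\beta&\beta\\0&1\end{bmatrix},\qquad
C_2=\begin{bmatrix}1&0\\\beta\alpha&1-\beta(1-\alpha)\end{bmatrix},\qquad
C_3=I+\beta\alpha\begin{bmatrix}1-\alpha&-\alpha\\1-\alpha&-\alpha\end{bmatrix}.
$$
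Multiplying out gives
$$
\det(I-C)=\beta^2(1-2\alpha)\big(1-2\alpha+\beta\alpha(1-\alpha)\big)=-\frac{\beta^4}{8}\Big(\alpha(1-\alpha)-\frac18\Big)<0.
$$
Hence $C$ has a real eigenvalue greater than $1$.

Start in state 1 with every $w_0^i$ equal to a corresponding eigenvector. Since $C_1$ and $C_2$ are invertible, $\|w^i_t\|\to\infty$ almost surely. By Fatou's lemma, the left side of (8) tends to infinity with $L$. The right side stays bounded, because $0<c_1\beta<1$ and $\rho<1$.

*Assumption 6 cannot be omitted.* Take $N=2$, $K=L=1$, zero rewards and zero initial weights, with $\phi(s_0)\ne0$ and $W(0)$ invertible. Let $\mu_0^1=-\mu_0^2=m$. The left side of (8) is then a positive multiple of $m^2$, while the right side does not depend on $m$.

## VI. Concluding Remarks

The bound of [1] follows from a contraction of the network on zero-sum vectors and one estimate of a quadratic form. The argument needs no closed formula for the disagreement, reverse comparison of iterates, boundedness induction or Poisson equation. It also removes the factor $\eta^{-B_0}$ from $\kappa_1$ and $\kappa_2$, removes the term $r_{\max}/3$, and applies from the first round.

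## Appendix

### A. Proof of Lemma 1

If $x\ge0$ entrywise, the support of $W(l)x$ consists of the support of $x$ and its neighbors in $\mathcal G_l$. By Assumption 1, a nonempty proper support grows within any $B$ consecutive rounds. Thus every entry of $\Pi=W(l+B_0-1)\cdots W(l)$ is positive, and hence at least $\eta^{B_0}$. We can therefore write
$$
\Pi=\eta^{B_0}\tfrac1N\mathbf 1\mathbf 1^\top+(1-\eta^{B_0})D
$$
with $D$ doubly stochastic.

If $Y\mathbf 1=0$, then $Y\Pi^\top=(1-\eta^{B_0})YD^\top$. Right multiplication by a doubly stochastic matrix preserves the condition $Y\mathbf 1=0$, and by Jensen's inequality it does not increase $\|Y\|_F$. Consequently, for such $Y$,
$$
\|YW(l)^\top\cdots W(l+m-1)^\top\|_F\le(1-\eta^{B_0})^{\lfloor m/B_0\rfloor}\|Y\|_F\le2\sigma^m\|Y\|_F.\tag{9}
$$
The last step uses $\eta\le\frac12$, which holds because some row of some $W(l)$ has two entries of size at least $\eta$.

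A consensus step maps $Q$ to $QW(l)^\top$. A local step maps $Q$ to $T_tQ+\beta\phi_t\xi_t^\top$, where
$$
T_t=I+\beta\phi_t(\phi_{t+1}-\phi_t)^\top,\qquad\xi_t^i=(r^i_{t+1}-\bar r_{t+1})-(\mu^i_t-\bar\mu_t).
$$
The centered reward vectors have norm at most $\sqrt N\,r_{\max}$. By (1), Assumption 6 and convexity, so do the vectors $(\mu^i_t-\bar\mu_t)_i$. Hence $\|\beta\phi_t\xi_t^\top\|_F\le2\beta\sqrt N\,r_{\max}$.

By linearity, $Q_{KL}$ is the sum of the contributions of $Q_0$ and of the inputs $\beta\phi_t\xi_t^\top$, all of which annihilate $\mathbf 1$. A term that passes through $m$ consensus steps is multiplied on the right as in (9), and on the left by at most $mK$ matrices $T_t$. We have $\|T_t\|\le1+2\beta$, and $(1+2\beta)^K\le e^{2\beta K}\le1+4\beta K$ because $2\beta K\le1$. So the norm of that term is multiplied by at most $2\rho^m$. Each round has $K$ inputs, and therefore
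$$
\|Q_{KL}\|_F\le2\rho^L\|Q_0\|_F+4\sqrt N\,r_{\max}\,\beta K\sum_{m=1}^L\rho^m.
$$
The sum is at most $1/(1-\rho)$. $\blacksquare$

### B. Proof of Theorem 2

Put $\varepsilon=\beta\tau$, $q=1-c_1\beta$, $R=1+b_{\max}$ and $v=100\lambda^2R^2\varepsilon$. Condition (7) and $\lambda\ge\frac12$ give $\beta\le\varepsilon\le\frac1{450}$ and $0<q<1$.

Consensus steps preserve averages, so averaging (1) gives $\theta_{t+1}=\theta_t+\beta(A_t\theta_t+b_t)$. Equivalently,
$$
z_{t+1}=(I+\beta M_t)z_t,\qquad z_t=\begin{bmatrix}\theta_t\\R\end{bmatrix},\qquad M_t=\begin{bmatrix}A_t&b_t/R\\0&0\end{bmatrix}.
$$
Here $\|M_t\|\le\|M_t\|_F\le\sqrt7<3$. Expanding the product of the factors $I+\beta M_k$ shows that, for $0\le j\le t\le j+\tau$,
$$
\|z_t-z_j\|\le\big((1+3\beta)^\tau-1\big)\|z_j\|\le4\varepsilon\|z_j\|.\tag{10}
$$

Let $H=\operatorname{diag}(U,0)$ and $V_t=z_t^\top Hz_t=\theta_t^\top U\theta_t$. Then
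$$
V_{t+1}-qV_t=\beta\,z_t^\top G_tz_t,\qquad G_t=M_t^\top H+HM_t+c_1H+\beta M_t^\top HM_t.\tag{11}
$$
The matrix $G_t$ is symmetric, and $\|G_t\|\le6\lambda+0.9+9\beta\lambda\le8\lambda$.

Fix $t\ge\tau$ and put $y=z_{t-\tau}$. By (10),
$$
z_t^\top G_tz_t-y^\top G_ty=(z_t-y)^\top G_t(z_t+y)\le8\lambda\cdot4\varepsilon(2+4\varepsilon)\|y\|^2\le72\lambda\varepsilon\|y\|^2.\tag{12}
$$
The vector $y$ is determined by $\mathcal F_{t-\tau}$. By (3) and the Markov property, $\mathbb E[M_t\mid\mathcal F_{t-\tau}]$ is within $2\beta$ of $\operatorname{diag}(\bar A,0)$ in norm. By (4), $\mathbb E[G_t\mid\mathcal F_{t-\tau}]$ is therefore within $4\lambda\beta+9\lambda\beta$ of $\operatorname{diag}(-I+c_1U,0)$. Since $\|c_1U\|=0.9$,
$$
\mathbb E[y^\top G_ty\mid\mathcal F_{t-\tau}]\le-0.1\|\theta_{t-\tau}\|^2+13\lambda\varepsilon\|y\|^2.\tag{13}
$$
Combining (12) and (13), and using $90\lambda\varepsilon\le0.1$ from (7), we obtain
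$$
\mathbb E[z_t^\top G_tz_t\mid\mathcal F_{t-\tau}]\le-0.1\|\theta_{t-\tau}\|^2+90\lambda\varepsilon\big(\|\theta_{t-\tau}\|^2+R^2\big)\le90\lambda\varepsilon R^2=c_1v.
$$
By (11), it follows that $\mathbb EV_{t+1}-v\le q\,(\mathbb EV_t-v)$ for all $t\ge\tau$.

For $t\le\tau$, inequality (10) gives $\|\theta_t-\theta_0\|\le4\varepsilon\|z_0\|$, so
$$
V_t\le\lambda\big(2\|\theta_0\|^2+32\varepsilon^2(\|\theta_0\|^2+R^2)\big)\le2.25\,\lambda\|\theta_0\|^2+v.
$$
Since $q^{t-\tau}\ge1$ for $t\le\tau$, the last two bounds give $\mathbb EV_t\le2.25\,\lambda\,q^{t-\tau}\|\theta_0\|^2+v$ for every $t\ge0$. The theorem follows from $\lambda_{\min}\|\theta_t\|^2\le V_t$. $\blacksquare$
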